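\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\declaretheorem[name=Theorem,numberwithin=section]{thm}
\declaretheorem[name=Lemma,sibling=thm]{lem}
\declaretheorem[name=Proposition,sibling=thm]{prop}
\declaretheorem[name=Corollary,sibling=thm]{cor}
\newtheorem{definition}{Definition}

\newcommand{\parbold}[1]{\vspace{.25em}\noindent\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tq}{\tilde q}

\title{Test-optional Policies: Heavy Tails Allow\\ Demographic Fairness Without Access Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a college that does not know who had access to a test make use of submitted scores, and still give students with and without access the same distribution of skill estimates? Liu and Garg (2021) conjectured that it cannot. We disprove the conjecture in their Gaussian model. When test takers must report, a deterministic, monotone policy achieves exact parity in every equilibrium. At every class size, it admits nearly as much skill as the best fair policy of a school that sees access and all scores. When reporting is voluntary, a randomized policy does the same. In these examples, every lottery that a student faces has a finite mean, but the population distribution of estimates does not. We show that this is the exact boundary: a policy fixed in advance can be fair, use scores, and produce a given distribution of estimates \textit{if and only if} the students' utility is not integrable under that distribution. Such a policy can have finite mean squared error if and only if the utility is not $O(y^2)$, which is the case for every positive level of constant absolute risk aversion.
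\end{abstract}

\section{Introduction}

\begin{quote}
[A]pplicants will not be penalized or put at a disadvantage if they choose not to submit SAT or ACT scores. (University of Southern California, as quoted by \citealp{dfk})
\end{quote}

Promises of this kind are common in US admissions, and they are hard to keep. Some applicants have no score because they could not sit the test. Others have a score and prefer to hide it. A school that cannot tell them apart must offer the second group whatever it offers the first, and so students with access hold an option that their peers lack.

\citet{lg} turn this observation into an impossibility theorem. Suppose the school does not observe access, and students \textit{with identical non-test features} must receive the same distribution of skill estimates whether or not they have access. They show that scores then play no role. They leave open whether this remains true for their weakest notion, \textit{demographic fairness}, which compares only the overall distributions of the two groups, and they conjecture that it does. This notion is the one that an audit of aggregate outcomes would check. We ask: \textit{How far does the impossibility extend, and what can a school achieve where it stops?}

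The conjecture is false, and a counterexample is short to state. Let skill $q$ be standard normal, and let a grade $\theta_1$ and a test score $\theta_2$ each equal $q$ plus independent standard normal noise. Students know $q$ and $\theta_1$, and those who take the test must report it. With $\psi(t)=\int_0^t e^{5x^2/2}\,dx$, the school's estimate is
\begin{equation}\label{eq:example}
\psi(\theta_1)\ \text{ without a score},\qquad
\psi\!\left(\frac{5\theta_1+3\theta_2}{7}\right)\ \text{ with a score}.
\end{equation}
Half of the students with access strictly prefer to take the test, and their scores improve the admitted class at every cutoff. Yet the two groups have exactly the same distribution of estimates.

Two findings explain the example. The first is about the school's \textbf{curve}, the map from ranks to estimates. Fairness and admissions depend only on ranks, whereas incentives also depend on the curve. We show that one curve can make every marginal student indifferent at once. For all parameters of the model, this gives a monotone and exactly fair policy that selects nearly as well as the best fair policy of a school that sees access and all scores (Theorem~\ref{thm:twopool}). If test takers must report, the policy is deterministic.

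The second is about \textbf{tails}. In \eqref{eq:example}, each student compares finite expectations, but the population mean of the estimates does not exist. This feature is both necessary and sufficient. Let students have utility $u$, and let $\nu$ be the distribution of estimates. If $u$ is $\nu$-integrable, then the conjecture holds for policies fixed in advance (Theorem~\ref{thm:finite}). If it is not, then \textit{every} fair policy with distribution $\nu$ that relies on knowing access can be run without that knowledge. It suffices to change an arbitrarily small fraction of the estimates; fairness stays exact, and every score is strictly worth reporting (Theorem~\ref{thm:infinite}).

The estimates themselves need not be inaccurate. If all students have absolute risk aversion at least some known $\gamma>0$, then a demographically fair policy that never sees access comes arbitrarily close, in mean square, to the re-sampling policy that Liu and Garg designed for known access (Theorem~\ref{thm:mse}). Their impossibility theorem also needs the non-test features to match exactly. For risk neutral students, it fails when features are matched to any finite number of decimal places (Proposition~\ref{prop:cells}).

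For policy, these results say when equal aggregate outcomes certify that lacking access costs a student nothing. They do if mean utility is finite. Otherwise, the groups can look identical while every student with access is strictly better off, in expectation, than they would be without it.

After reviewing earlier work, we set up the model in Section~\ref{sec:model}. Section~\ref{sec:curve} gives the counterexamples, Section~\ref{sec:tails} locates the boundary, and Section~\ref{sec:discussion} covers limitations. The appendix contains all proofs.

\subsection*{Related work}

We draw on three literatures. We know of no published resolution of the conjecture.

\parbold{Optional testing} The closest work is \citet{lg}, from which we take the model, the fairness notions and the question. Their model builds on \citet{glm}, who weigh information against access when a test is dropped. \citet{dfk} explain optional testing as a response to social pressure, \citet{knrv} and \citet{lsz} study retakes, and \citet{klrzc} design classifiers for withheld features. Our negative results start from the dominance observation in the proof of Theorem~3.1 of \citet{lg}. They are the easier half of our characterization; the constructions are the main contribution.

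\parbold{Disclosure and fair prediction} That agents with bad evidence pool with agents who have none goes back to \citet{dye}. See \citet{hkp} and \citet{bdl} for mechanism design with evidence. Aligning two groups by their percentiles is a standard route to demographic parity \citep{feldman,chzhen}, and we borrow it. \citet{dg} treat parity when group membership is unobserved but correlated with the features. Here access is independent of the features, and the school sees only the students' strategic choices.

\parbold{Infinite expectations} In the two-envelope paradox, two amounts are identically distributed, and yet switching has positive expected gain whichever amount one sees \citep{nalebuff,broome}. This known phenomenon underlies our examples. One of our proofs also passes a deficit along an infinite sequence of groups, as in overlapping-generations economies \citep{shell}. In the paradox, one is free to design the joint distribution of the two amounts. Our task is to obtain the effect for a prescribed admissions rule, with students who select into testing on private information.

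\section{Model}\label{sec:model}

We use the model of \citet{lg}, and additionally allow non-linear utility.

\parbold{Students.} Skill is $q\sim\mathcal N(\mu,\sigma^2)$. There are $K\ge2$ features $\theta_k=q+\epsilon_k$, with independent noise $\epsilon_k\sim\mathcal N(0,\sigma_k^2)$. All variances are positive. The test score is $\theta_K$, and $\xi=(\theta_1,\dots,\theta_{K-1})$ collects the other features. Indicators $Z\ge Y\ge X$ record access, taking the test, and reporting. Access is independent of skill and features, and $\pi=\Pr(Z=1)\in(0,1)$. The posterior means without and with a score are
\[
m=\E[q\mid\xi],\qquad m^+=\E[q\mid\xi,\theta_K]=m+\beta(\theta_K-m),\qquad
\beta=\frac{\operatorname{Var}(q\mid\xi)}{\operatorname{Var}(q\mid\xi)+\sigma_K^2}.
\]
Both are normal. We write $a<a_+$ for their standard deviations and $D,D_+$ for their distribution functions. The standard normal density and distribution function are $\phi$ and $\Phi$.

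\parbold{School.} An \textit{access-blind} policy draws the estimate $\tq$ from a distribution $G(\xi)$ if no score is reported, and from $F(\xi,\theta_K)$ otherwise. Liu and Garg let these distributions depend on the students' strategies. We call a policy \textit{fixed} if they do not. Reporting is either \textit{voluntary} ($Y\ge X$) or \textit{mandatory} for test takers ($Y=X$). Taking the test is always optional.

As a benchmark, a \textit{full-information} policy observes $Z$ and the score of everyone with access. It applies $G$ when $Z=0$ and $F$ when $Z=1$, and students make no choices. An example is the equilibrium outcome of Liu and Garg's re-sampling policy $P_S$. It gives $m^+$ to students with access and $m+V'$ to the others, where $V'$ is an independent copy of $V=m^+-m$.

\parbold{Student decisions and equilibrium.} Students maximize the expectation of $u(\tq)$. The utility $u$ is continuous and strictly increasing on an open interval that contains all estimates, which is $\R$ unless we say otherwise. Liu and Garg's students are \textit{risk neutral}: $u(y)=y$. The values of not reporting, of reporting a known score, and of reporting a score not yet drawn are
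\[
g(\xi)=\int u\,dG(\xi),\qquad f(\xi,\theta_K)=\int u\,dF(\xi,\theta_K),\qquad
\bar f(\xi,q)=\E[f(\xi,\theta_K)\mid\xi,q].
\]
We require of every access-blind policy that it be \textit{proper}: these three quantities are finite at every argument, also when $u$ is replaced by $|u|$. Thus no student ever evaluates an infinite expectation.

An equilibrium is a measurable profile of optimal decisions, with ties broken in any way. Under mandatory reporting, a student with access knows $(\xi,q)$ and compares $\bar f$ with $g$. Under voluntary reporting, the student first compares $\E[\max\{f,g\}\mid\xi,q]$ with $g$, and after seeing the score compares $f$ with $g$.

\subsection*{What is the school trying to achieve?}

\begin{definition}[\citealp{lg}]
A policy is \textbf{demographically fair} if, in every equilibrium, $\tq$ has the same distribution given $Z=0$ as given $Z=1$. It is \textbf{observably fair} if this also holds conditionally on $\xi$. It is \textbf{test-blank} if, in every equilibrium, $\tq$ and $\theta_K$ are conditionally independent given $\xi$.
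\end{definition}

The conjecture is that, with risk neutral students, every access-blind, demographically fair policy is test-blank. To measure how much a policy gains from scores, we look at the class it admits.

\begin{definition}
Suppose the school admits the fraction $\alpha\in(0,1)$ of students with the highest estimates, breaking ties by a uniform lottery. Its \textbf{merit} is $W(\alpha)=\E[q\,\one\{\text{admitted}\}]$.
\end{definition}

\subsection*{Discussion}

Our statement of test-blankness ignores events of probability zero, which demographic fairness cannot detect. All the policies that our theorems construct are fixed, and their incentives are strict outside a null set. They are therefore allowed in the original model, and they do not rely on equilibrium selection.

\section{When school can choose its curve}\label{sec:curve}

Throughout this section students are risk neutral, so the setting is exactly that of the conjecture. We begin with the example from the introduction.

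\begin{restatable}[Counterexample]{prop}{propexample}\label{prop:example}
Suppose $K=2$, $\mu=0$, $\sigma=\sigma_1=\sigma_2=1$, students are risk neutral, and reporting is mandatory. Then policy \eqref{eq:example} is proper, demographically fair, and not test-blank. For every $\alpha$, its merit strictly exceeds that of ranking students by $\theta_1$.
\end{restatable}

A Gaussian integral shows that students take the test when $q+\theta_1>0$. The two arguments of $\psi$ in \eqref{eq:example} have the same variance, and the same covariance with $q+\theta_1$. Exchanging one for the other among test takers therefore leaves the distribution unchanged.

This computation depends on the particular numbers. The next policy works for all parameters. It ranks reporters and non-reporters in separate pools, and gives equal estimates to equal percentiles.

\begin{definition}[Two-pool policy]
Choose a cutoff $c\in\R$. A reporter's index is $T=m+[U]_L+N$, where $[U]_L$ is $U$ clipped to $[-L,L]$, and the terms are as follows.
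\begin{itemize}
\item Under mandatory reporting, $U=\beta(q-m)$, $N=\beta\epsilon_K$ and $L=\infty$. Thus $T=m^+$.
\item Under voluntary reporting, $U=m^+-m$. The school chooses a finite $L>|c|$ and $s>0$, and draws $N\sim\mathcal N(0,s^2)$ independently.
\end{itemize}
Let $H$ be the distribution function of $T$ given $U>c$. For a continuous, strictly increasing \textbf{curve} $\chi$, the estimate is $\chi(T)$ with a score and $\chi(H^{-1}(D(m)))$ without one.
\end{definition}

In both cases, a student who commits to reporting knows $U$ but not $N$. The policy is fair if the reporters are the students with $U>c$. For this to be an equilibrium, a student with $U=c$ must be indifferent \textit{for every value of $m$}. That is a continuum of equations in the single function $\chi$, which must also be increasing. They always have a solution.

\begin{restatable}[Existence of a curve]{lem}{lemcurve}\label{lem:curve}
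Let $N\sim\mathcal N(0,s^2)$ with $s>0$, and let $\ell:\R\to\R$ be any increasing bijection. There is a continuous, strictly increasing $\chi:\R\to\R$ such that, for all $y\in\R$,
\[
\E|\chi(y+N)|<\infty\qquad\text{and}\qquad \E\chi(y+N)=\chi(\ell(y)).
\]
\end{restatable}

We build $\chi$ from the exit probabilities of a Markov chain, in the way that one builds the scale function of a diffusion \citep{kt}. The main step is a growth bound that allows us to pass from bounded intervals to the whole line.

\begin{restatable}[Fairness at almost no cost in merit]{thm}{thmtwopool}\label{thm:twopool}
Suppose students are risk neutral. Under either reporting rule and for any choice of the policy's parameters, there is a curve for which the two-pool policy is proper and has the following properties.
\begin{itemize}
\item In every equilibrium, students with access report if $U>c$ and do not report if $U<c$.
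\item The policy is demographically fair and not test-blank. In fact, $\tq$ is independent of $(Z,X)$.
\item Given the reporting decision and the school's noise, $\tq$ is non-decreasing in every submitted feature. Under mandatory reporting, the policy is deterministic.
\end{itemize}
Moreover, the largest merit of a demographically fair full-information policy is
\[
W^*(\alpha)=\mu\alpha+\big((1-\pi)a+\pi a_+\big)\,\phi(\Phi^{-1}(\alpha)),
\]
and for every $\delta>0$ one such two-pool policy has $W(\alpha)\ge W^*(\alpha)-\delta$ for all $\alpha\in(0,1)$.
\end{restatable}

Since $\tq$ is independent of $X$, the policy also passes an audit that compares submitters with non-submitters. For comparison, the merit of $P_S$ is given by the same formula with $a$ replaced by the smaller number $a^2/a_+$. At any given class size, a two-pool policy can therefore select better than $P_S$ without knowing access, although it meets a weaker fairness notion.

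The noise that we use under voluntary reporting cannot be removed.

\begin{restatable}{prop}{propdet}\label{prop:det}
Under voluntary reporting, every deterministic, access-blind, demographically fair policy is test-blank.
\end{restatable}

Thus the reporting rule, which has no effect on the results of \citet{lg}, decides whether the school needs a lottery. Under mandatory reporting, the noise in the test already provides one.

\section{When school is held to a distribution of estimates}\label{sec:tails}

A school may not be free to choose its curve. It may have to issue percentiles, or estimates close to true skill. We now allow a general utility $u$ and determine which distributions of estimates are compatible with using scores. All results in this section hold under both reporting rules.

\subsection{Finite mean utility is the exact boundary}

\begin{restatable}[Impossibility with a finite mean]{thm}{thmfinite}\label{thm:finite}
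Suppose an access-blind policy is demographically fair. In any equilibrium with $\E|u(\tq)|<\infty$,
\[
\E[u(\tq)\mid \xi,q,\theta_K,Z]=g(\xi)\quad\text{almost surely}.
\]
If the policy has such an equilibrium and is fixed, then it is test-blank.
\end{restatable}

Access never lowers expected utility, so equal finite means leave no room for it to help anyone. A fixed policy must then be fair however indifferent students break their ties, which forces it to ignore scores.\footnote{The last conclusion needs a fixed policy. Give a reporter $m\pm\Phi(\theta_K)$ by a fair coin. Give a non-reporter the estimate of a random reporter with the same $\xi$, or $m$ if such reporters have probability zero. Risk neutral students are always indifferent and every equilibrium is observably fair, but the spread of a reporter's estimate depends on the score. The same caveat applies to Theorem~3.2 of \citet{lg}.} When the mean is not finite, we obtain a strong converse.

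\begin{restatable}[Imitation with an infinite mean]{thm}{thminfinite}\label{thm:infinite}
Let $\tq^{\,0}$ be the estimate of any demographically fair full-information policy, and suppose its distribution $\nu$ has $\int|u|\,d\nu=\infty$. For every $\delta>0$, there is a fixed access-blind policy such that:
\begin{itemize}
\item $f(\xi,\theta_K)>g(\xi)$ for all $(\xi,\theta_K)$, so in the unique equilibrium everyone with access reports;
\item $\tq$ has distribution exactly $\nu$ in each access group;
\item the two policies can be coupled so that $\Pr(\tq\ne\tq^{\,0})\le\delta$.
\end{itemize}
If $\int\max\{-u,0\}\,d\nu=\infty$, then one policy does this simultaneously for all utilities $w\circ u$ with $w$ concave and strictly increasing.
\end{restatable}

To see the idea, suppose that the lower tail is the heavy one. We split students into groups $E_0,E_1,\dots$ by their non-test features, and we split the lowest estimates into successively lower blocks. A block that goes to reporters in $E_{k+1}$ goes to non-reporters in $E_k$. Each block is used equally often on both sides, so fairness is exact. Within any one group, however, only non-reporters are exposed to the lower block. Because the tail is not integrable, we can make that block bad enough to outweigh any score.

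\begin{restatable}[Exact boundary]{cor}{corboundary}\label{cor:boundary}
Let $\nu$ be a probability distribution on the domain of $u$. There is a fixed, access-blind, demographically fair policy that is not test-blank and whose estimates have distribution $\nu$ if and only if $\int|u|\,d\nu=\infty$.
\end{restatable}

For risk neutral students, the boundary is the first moment. For another example, let estimates be percentiles, uniform on $(0,1)$, and let students have constant relative risk aversion $\gamma$. Scores can then be used fairly if and only if $\gamma\ge2$.

\subsection{Accurate estimates and finer audits}

Infinite mean utility can coexist with a small estimation error. The next result says for which utilities it does.

\begin{restatable}[Quadratic threshold]{thm}{thmmse}\label{thm:mse}
Let $u$ be defined on $\R$.
\begin{itemize}
\item Suppose $|u(y)|=O(y^2)$ as $|y|\to\infty$. Then every fixed, access-blind, demographically fair policy with finite mean squared error is test-blank.
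\item Suppose not. Let $\tq^{\,0}$ be the estimate of any demographically fair full-information policy with finite mean squared error, and let $\delta>0$. Then some fixed, access-blind, demographically fair policy makes every score strictly worth reporting and has $\E(\tq-\tq^{\,0})^2\le\delta$.
\end{itemize}
For $u(y)=-e^{-\gamma y}$ with $\gamma>0$, the second case applies, and one policy works for all concave, strictly increasing transformations of $u$.
\end{restatable}

In particular, we may take $\tq^{\,0}$ from $P_S$. The school then needs only a positive lower bound on the students' absolute risk aversion, which may differ from student to student.

Finally, we return to risk neutral students and to the impossibility of observable fairness. Once $\xi$ is fixed, properness guarantees the finite mean that the argument of Theorem~\ref{thm:finite} needs. Conditioning on slightly less than $\xi$ removes that guarantee.

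\begin{restatable}[Almost observable fairness]{prop}{propcells}\label{prop:cells}
Suppose students are risk neutral. Let $C$ be either (a) the cell containing $\xi$ in a countable partition of the feature space into sets of positive probability, or (b) the posterior mean $m$, provided $K\ge3$. For every $\delta>0$, there is a fixed access-blind policy under which every score is strictly worth reporting, $\tq$ and $Z$ are conditionally independent given $C$, and $\tq$ agrees with the estimate of $P_S$ with probability at least $1-\delta$ under a suitable coupling.
\end{restatable}

Case (a) covers rounding the features to any number of digits. In case (b), the audit conditions on everything that the non-test features reveal about skill.

\section{Discussion}\label{sec:discussion}

Our constructions rely on two features of the model. Students care about the value of their estimate through an unbounded utility, and the non-test features take infinitely many values. If either fails, then mean utility under a proper, demographically fair policy is finite, and the argument of Theorem~\ref{thm:finite} applies. That argument uses neither continuity nor monotonicity of $u$, so it also covers students who care only about clearing a fixed cutoff. The policies in Section~\ref{sec:curve} are monotone and rank students well, but their estimates have no mean. Those in Section~\ref{sec:tails} can be accurate, but they need not be monotone and they assign extreme estimates to a few students. We offer them as limits on what can be proved, and do not propose them for use.

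\parbold{Policy impact and future work} Under the policy of Theorem~\ref{thm:infinite}, every student would strictly prefer to have access, although the two groups have identical outcome distributions. Reading parity as evidence that a school kept its promise therefore requires an assumption about the stakes, and Corollary~\ref{cor:boundary} identifies it. We do not know which distributions of estimates can be attained by policies that are both deterministic and monotone under mandatory reporting.

\appendix
\section{Proofs}

\propexample*

\begin{proof}
\parbold{Who takes the test.} Write $T=(5\theta_1+3\theta_2)/7=M+\frac37\epsilon_2$, where $M=(5\theta_1+3q)/7$ is known to the student. Since $|\psi(t)|\le|t|e^{5t^2/2}$ and $5(3/7)^2<1$, the policy is proper. For $\kappa s^2<1$,
\[
\E\exp\!\Big(\frac{\kappa(M+s\epsilon_2)^2}{2}\Big)=\frac1{\sqrt{1-\kappa s^2}}\exp\!\Big(\frac{\kappa M^2}{2(1-\kappa s^2)}\Big),
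\]
where $M$ is held fixed. With $\kappa=5$ and $s=3/7$ we have $1-\kappa s^2=4/49$, so $\E\psi'(M+\frac37\epsilon_2)=\frac72\psi'(\frac72M)$. Integrating from $M=0$, where $\E\psi(\frac37\epsilon_2)=0$ because $\psi$ is odd, gives
\[
\bar f=\psi\big(\tfrac72M\big)=\psi\big(\theta_1+\tfrac32S\big),\qquad S=q+\theta_1 .
\]
As $g=\psi(\theta_1)$, students with access take the test if $S>0$ and do not if $S<0$.

\parbold{Fairness.} We have $\operatorname{Var}T=(50+18+30)/49=2=\operatorname{Var}\theta_1$. Also, $\operatorname{Cov}(S,\theta_1)=3$ and $\operatorname{Cov}(S,\theta_2)=2$, so $\operatorname{Cov}(S,T)=(15+6)/7=3$. The centered Gaussian pairs $(T,S)$ and $(\theta_1,S)$ therefore have the same distribution. For every $t$,
\[
\Pr(\tq\le\psi(t)\mid Z=1)=\Pr(T\le t,S>0)+\Pr(\theta_1\le t,S<0)=\Pr(\theta_1\le t),
\]
which equals $\Pr(\tq\le\psi(t)\mid Z=0)$.

\parbold{Use of scores.} Given $(\theta_1,\theta_2)$, the estimate has an atom at $\psi(T)$. Given $\theta_1$ alone, its only atom is $\psi(\theta_1)$. So the policy is not test-blank.

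The cutoff $\psi(t)$ admits the same mass as the rule $\theta_1>t$. Write $q=(S-t)-(\theta_1-t)$. Since $(T,S)$ and $(\theta_1,S)$ have the same distribution, the first term cancels from the difference in merit, which is
\[
\pi\,\E\big[q\,(\one\{T>t\}-\one\{\theta_1>t\});\,S>0\big]
=\pi\,\E\big[(\theta_1-t)(\one\{\theta_1>t\}-\one\{T>t\});\,S>0\big].
\]
The last integrand is non-negative, and it is positive with positive probability.
\end{proof}

\lemcurve*

\begin{proof}
We use twice that if $h$ is non-decreasing and non-constant, then $y\mapsto\E h(y+N)$ is strictly increasing, provided it is finite.

\parbold{A solution on a bounded interval.} For $n\ge2$ and non-decreasing $h:\R\to[0,1]$, define
\[
(\mathcal A_nh)(x)=\begin{cases}0,&x\le-n,\\ \E h(\ell^{-1}(x)+N),&|x|<n,\\ 1,&x\ge n.\end{cases}
\]
The operator $\mathcal A_n$ maps this class of functions to itself and preserves pointwise order. Its iterates from $h=0$ increase to a function $h_n$, which is a fixed point by monotone convergence. Since $h_n$ is non-constant, $h_n(1)>h_n(0)$. Put $\chi_n=(h_n-h_n(0))/(h_n(1)-h_n(0))$. This function is bounded and non-decreasing, with $\chi_n(0)=0$, $\chi_n(1)=1$, and
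\begin{equation}\label{eq:local}
\E\chi_n(y+N)=\chi_n(\ell(y))\qquad\text{whenever }|\ell(y)|<n.
\end{equation}

\parbold{Bounds that do not depend on $n$.} Let $\rho_n$ be the Stieltjes measure of $\chi_n$. If $y<y'$ both satisfy the condition in \eqref{eq:local}, then Tonelli's theorem gives
\begin{equation}\label{eq:increment}
\chi_n(\ell(y'))-\chi_n(\ell(y))=\int\Pr(y<z-N<y')\,\rho_n(dz).
\end{equation}
First take $y=\ell^{-1}(0)$ and $y'=\ell^{-1}(1)$. The left side is $1$. The integrand is positive, continuous, and the same for all $n$. Hence the $\rho_n$-measure of each compact interval is bounded in $n$. As $\chi_n(0)=0$, the functions $\chi_n$ are uniformly bounded on each compact interval.

Next fix $B>0$, and take $y=B$ and $y'=B+1$, which is allowed for all large $n$. By the previous step, the left side of \eqref{eq:increment} is bounded in $n$. For some $c_B>0$ and all $z\ge0$,
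\[
\Pr(B<z-N<B+1)\ge c_B\exp\big(-(z-B)_+^2/(2s^2)\big).
\]
Indeed, for $z\ge B+1$ this follows by bounding the normal density from below, and on $[0,B+1]$ it follows by compactness. The right side is non-increasing in $z$, so \eqref{eq:increment} bounds $\rho_n([0,x])$ by a constant times $\exp((x-B)_+^2/(2s^2))$. The interval $(-B-1,-B)$ gives the mirror bound. Thus there is a constant $C_B$ such that, for all large $n$ and all $x$,
\begin{equation}\label{eq:dominate}
|\chi_n(x)|\le C_B\exp\big((|x|-B)_+^2/(2s^2)\big).
\end{equation}
If $|y|<B$, the product of the right side with the $\mathcal N(y,s^2)$ density decays exponentially in $|x|$, and so it is integrable.

\parbold{Passing to the limit.} By Helly's selection theorem, a subsequence of $(\chi_n)$ converges at every point to a finite non-decreasing function $\chi$, with $\chi(0)=0$ and $\chi(1)=1$. Given $y$, choose $B>|y|$. By \eqref{eq:local}, \eqref{eq:dominate} and dominated convergence, $\E|\chi(y+N)|<\infty$ and $\E\chi(y+N)=\chi(\ell(y))$.

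The left side of this identity is strictly increasing in $y$. It is also continuous: $\chi$ has only countably many jumps, and $\chi(y'+N)$ lies between the integrable variables $\chi(y\pm1+N)$ when $|y'-y|\le1$. Since $\ell$ is an increasing homeomorphism, $\chi$ is continuous and strictly increasing.
\end{proof}

\thmtwopool*

\begin{proof}
Under either reporting rule, $\xi$, $U$ and $N$ are independent, and $U$ and $N$ are non-degenerate centered normal variables. Also, $N$ is independent of everything the student knows when committing to report. Both $D$ and $H$ are increasing bijections from $\R$ to $(0,1)$. Let $\chi$ be given by Lemma~\ref{lem:curve} for $\ell(y)=H^{-1}(D(y-c))$.

\parbold{Equilibrium.} Not reporting yields $\chi(\ell(m+c))$. By the lemma, committing to report has expected value $\chi(\ell(m+[U]_L))$. Since $|c|<L$, reporting is strictly better if $U>c$ and strictly worse if $U<c$. Under voluntary reporting, $\Pr(U>c\mid\xi,q)>0$, so every student with access strictly prefers to take the test.

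Under mandatory reporting, properness follows directly from the lemma. Under voluntary reporting, it follows because $\chi(T)$ lies between $\chi(m-L+N)$ and $\chi(m+L+N)$ for every score.

\parbold{Fairness.} Up to a null set, $X=Z\,\one\{U>c\}$, so $(Z,X)$ is independent of $m$. Given $(Z,X)=(0,0)$ or $(1,0)$, the variable $H^{-1}(D(m))$ therefore has distribution function $H$. Given $(Z,X)=(1,1)$, so does $T$, by definition. Hence $\tq$ is independent of $(Z,X)$.

\parbold{Use of scores and monotonicity.} Under mandatory reporting, $\tq$ has an atom at $\chi(m^+)$ given $(\xi,\theta_K)$, but its only atom given $\xi$ is $\chi(\ell(m+c))$. Under voluntary reporting, $\E[\tq\mid\xi,\theta_K]$ is strictly increasing in $\theta_K$ on the range where $c<U<L$. In neither case is the policy test-blank. Monotonicity holds because $m$ and $m^+$ are non-decreasing in each feature, and $m+[m^+-m]_L$ is the median of $m-L$, $m^+$ and $m+L$.

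\parbold{The benchmark.} A demographically fair policy admits a fraction $\alpha$ of each group. For a full-information policy, we may replace $q$ in the definition of merit by $m$ when $Z=0$ and by $m^+$ when $Z=1$. Merit is therefore largest when each group is ranked by its posterior mean, and the formula for a truncated normal mean gives $W^*(\alpha)$. This value is attained by the estimate $R^*$ that equals $D(m)$ when $Z=0$ and $D_+(m^+)$ when $Z=1$, which is uniform in both groups. (Under $P_S$, the estimate for $Z=0$ is jointly normal with $q$, with standard deviation $a_+$ and covariance $a^2$. This gives the formula quoted after the theorem.)

\parbold{Approaching the benchmark.} Let $c\to-\infty$. Under voluntary reporting, also take $L=|c|+1$ and let $s\to0$. Then $\Pr(U>c)\to1$ and $T\to m^+$ in probability. Hence $H\to D_+$ pointwise, and the convergence is uniform because $D_+$ is continuous.

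Let $R=H(T)$ for reporters and $R=D(m)$ for everyone else. The two-pool policy admits the students with $R>1-\alpha$, and $R\to R^*$ in probability. For every $t>0$, the admission decisions under $R$ and $R^*$ differ with probability at most $\Pr(|R-R^*|>t)+2t$. By the Cauchy--Schwarz inequality,
\[
\sup_\alpha|W(\alpha)-W^*(\alpha)|^2\le\E[q^2]\,\big(\Pr(|R-R^*|>t)+2t\big).
\]
Taking the limit, and then letting $t\to0$, completes the proof.
\end{proof}

\propdet*

\begin{proof}
Fix an equilibrium, and let $h(\xi)$ be the estimate without a score. A student reports only if the resulting estimate is at least $h(\xi)$, so $\arctan\tq\ge\arctan h(\xi)$ for everyone. By fairness, these two bounded variables have the same mean given $Z=1$. Hence $\tq=h(\xi)$ almost surely.
\end{proof}

\thmfinite*

\begin{proof}
We use a standard form of Gaussian completeness:
\begin{itemize}
\item[$(*)$] If $\E|h(y+\epsilon_K)|<\infty$ for all $y$, and $\E h(y+\epsilon_K)=0$ on a set of $y$ of positive Lebesgue measure, then $h=0$ almost everywhere.
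\end{itemize}
To verify it, note that $y\mapsto\int h(t)e^{-t^2/(2\sigma_K^2)}e^{yt/\sigma_K^2}\,dt$ is entire and vanishes on that set. It therefore vanishes on the imaginary axis, and uniqueness of Fourier transforms applies.

\parbold{Scores do not affect expected utility.} The claim is immediate for $Z=0$. By fairness, $\E[u(\tq)\mid Z=1]=\E g(\xi)$, and both expectations converge absolutely.

Under voluntary reporting, a student reports only if $f\ge g$. Hence $\E[u(\tq)\mid\xi,q,\theta_K,Z=1]\ge g(\xi)$, and equal means force equality almost surely.

Under mandatory reporting, $\E[u(\tq)\mid\xi,q,Z=1]=\max\{\bar f,g\}$, so $\bar f\le g$ almost surely. Let $\Xi$ be the set of $\xi$ for which $\{q:\bar f(\xi,q)=g(\xi)\}$ has positive measure. Almost no student with $\xi\notin\Xi$ takes the test. For $\xi\in\Xi$, $(*)$ gives $f(\xi,\cdot)=g(\xi)$ almost everywhere. The claim follows.

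\parbold{Fixed policies are test-blank.} The distribution of $\tq$ given $Z=0$ is now the same in all equilibria. By fairness, all of them have $\E|u(\tq)|<\infty$, and the first part applies to each.

Let $\omega$ be $(\xi,\theta_K)$ under voluntary reporting and $(\xi,q)$ under mandatory reporting. Let $\Lambda(\omega)$ be the distribution of the estimate of a student who commits to reporting. Let $J$ and $I$ be the sets of $\omega$ at which $\int u\,d\Lambda(\omega)$ exceeds and equals $g(\xi)$, respectively. For every measurable $A\subseteq I$, it is an equilibrium for students with access to report exactly on $J\cup A$; under voluntary reporting, they all take the test. By the first part, $J$ is null. Fairness of these equilibria gives
\[
\E\Big[\one_A(\omega)\big(\Lambda(\omega)(-\infty,t]-G(\xi)(-\infty,t]\big)\Big]=0
\]
for all such $A$ and all rational $t$. Thus $\Lambda(\omega)=G(\xi)$ for almost every $\omega\in I$.

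Under voluntary reporting, almost every reporter in any equilibrium lies in $I$, and so has $F(\xi,\theta_K)=G(\xi)$. Under mandatory reporting, apply $(*)$ to $F(\xi,\cdot)(-\infty,t]-G(\xi)(-\infty,t]$, for almost every $\xi\in\Xi$ and every rational $t$, to reach the same conclusion. In both cases, $\tq$ has distribution $G(\xi)$ given $(\xi,q,\theta_K,Z)$, almost surely.
\end{proof}

\thminfinite*

\begin{proof}
Fix $0<\eta<\min\{\delta,1\}/5$, and let $Q$ be the quantile function of $\nu$. The policy has a branch $z=0$ for applications without a score and a branch $z=1$ for those with one. We compute all probabilities in branch $z$ for the whole population with $Z=z$. We then verify that each student uses that branch in equilibrium.

\parbold{Provisional ranks.} In branch $z$, draw the estimate $y$ that the full-information policy would give to this application when $Z=z$. Set $R_z=\nu(-\infty,y)+\zeta\,\nu\{y\}$, where $\zeta$ is an independent uniform variable on $(0,1)$. By fairness of that policy, each $R_z$ is uniform, and $Q(R_z)=y$ almost surely.

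\parbold{Releasing the same ranks in both branches.} Partition the space of $\xi$ into a set $E_0$ of probability $1-\eta$ and sets $E_k$ of probability $e_k=\eta2^{-k}$ for $k\ge1$. Define
\[
d_z(r)=\Pr(\xi\in E_0\mid R_z=r),\qquad
d(r)=(1-\eta)\min\{d_0(r),d_1(r)\}\,\one\{\eta\le r\le1-\eta\}.
\]
A student in $E_0$ with $R_z=r$ \textit{keeps} the estimate $Q(r)$ with probability $d(r)/d_z(r)$, where $0/0=0$. All other students are \textit{released}. Every application is released with probability at least $\eta$.

In both branches, the kept ranks have density $d$. The released mass is $\lambda=\int_0^1(1-d)$. Since $\int_0^1(1-d_z)=\eta$, we have $2\eta\le\lambda\le5\eta$. In both branches, the released mass in $E_k$ is $e_k$, where we set $e_0=\lambda-\eta\ge\eta$. The sums $S_k=e_0+\dots+e_k$ increase strictly to $\lambda$.

Since $1-d\ge\eta$, the map $r\mapsto\int_0^r(1-d)$ has an increasing inverse $\Gamma:(0,\lambda)\to(0,1)$. For $0<t\le\eta$, it satisfies $\Gamma(t)=t$ and $\Gamma(\lambda-t)=1-t$. Each released student will draw a \textit{ticket} $t\in(0,\lambda)$ and receive the estimate $Q(\Gamma(t))$. Its utility $b(t)=u(Q(\Gamma(t)))$ is finite and non-decreasing in $t$.

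\parbold{Assigning tickets.} Suppose first that $\int\max\{-u,0\}\,d\nu=\infty$. Then $\int_0^tb=-\infty$ for every $t\in(0,\lambda)$. Choose $t_0\in(0,e_1)$ with $b(t_0)<0$. Given $t_k$, choose $t_{k+1}\in(0,\min\{t_k,e_{k+2}\})$ so small that
\begin{equation}\label{eq:deterrent}
M_k+\eta\int_{t_{k+1}}^{t_k}b(t)\,dt<b(t_k),\qquad
M_k=\max\{0,\ u(Q(1-\eta)),\ b(S_{k+1})\}.
\end{equation}
Consider the intervals
\[
A_k=[t_k,\ t_k+S_k),\qquad B_k=[t_{k+1},\ t_{k+1}+S_k),\qquad A_{-1}=B_{-1}=\emptyset .
\]
Their left endpoints decrease to $0$, and their right endpoints lie in $(S_k,S_{k+1})$. Each of the two sequences is therefore nested with union $(0,\lambda)$, and its $k$th difference set has length $e_k$. A released student in $E_k$ draws a ticket uniformly from $A_k\setminus A_{k-1}$ in branch $1$, and from $B_k\setminus B_{k-1}$ in branch $0$.

\parbold{Distribution of estimates.} In each branch, tickets have density $1$ on $(0,\lambda)$. Their images under $\Gamma$ have density $1-d$. Together with the kept ranks they are uniform, so the estimate has distribution $\nu$. Up to a null set, it differs from the provisional estimate only for released students, whose mass is $\lambda<\delta$. For $\xi\in E_k$, all possible estimates lie in a compact subset of the domain of $u$ that depends only on $k$. The policy is therefore proper.

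\parbold{Incentives.} Fix any $\xi\in E_k$ and any score. A reporter either draws a ticket of at least $t_k$, or keeps a rank of at least $\eta>t_k$. Reporting thus yields utility at least $b(t_k)$ with certainty.

A non-reporter's utility never exceeds $M_k$. Moreover, $B_k\setminus B_{k-1}$ contains $[t_{k+1},t_k)$, because $t_k<\eta\le S_k$. The non-reporter is released with probability at least $\eta$, so their ticket has density at least $\eta/e_k\ge\eta$ on this interval. Since $b<0$ there and $M_k\ge0$, \eqref{eq:deterrent} gives
\[
g(\xi)\le M_k+\eta\int_{t_{k+1}}^{t_k}b(t)\,dt<b(t_k)\le f(\xi,\theta_K).
\]
Under either reporting rule, every student with access strictly prefers to take the test and report. For utility $w\circ u$, Jensen's inequality bounds the value of not reporting by $w(g(\xi))<w(b(t_k))$, while reporting yields at least $w(b(t_k))$. The same conclusion follows.

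\parbold{The upper tail.} In the remaining case, $\int\max\{u,0\}\,d\nu=\infty$. The release step treats the two branches symmetrically. Repeat the ticket construction with the branches exchanged, with tickets measured from the right endpoint $\lambda$, with $-b(\lambda-t)$ in place of $b(t)$, and with $-u(Q(\eta))$ in place of $u(Q(1-\eta))$. The same computation gives $g(\xi)\le b(\lambda-t_k)<f(\xi,\theta_K)$ for every $\xi\in E_k$ and every score.
\end{proof}

\corboundary*

\begin{proof}
Necessity is Theorem~\ref{thm:finite}. For sufficiency, let $Q$ be the quantile function of $\nu$. Apply Theorem~\ref{thm:infinite} to the estimate $\tq^{\,0}$ that equals $Q(D(m))$ when $Z=0$ and $Q(D_+(m^+))$ when $Z=1$.

Since $\nu$ is not a point mass, there is a $t$ with $0<\nu(t,\infty)<1$. For $Z=1$, the event $\tq^{\,0}>t$ says that $m^+=m+V$ exceeds a finite cutoff. The variable $V$ is centered, normal, and independent of $\xi$, so $\E[V\one\{\tq^{\,0}>t\}]>0$. By the Cauchy--Schwarz inequality, $\E[V\one\{\tq>t\}]>0$ when $\delta$ is small. For a test-blank policy, this expectation is zero.
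\end{proof}

\thmmse*

\begin{proof}
Finite mean squared error is equivalent to $\E\tq^{\,2}<\infty$. In the first case, this implies $\E|u(\tq)|<\infty$, and Theorem~\ref{thm:finite} applies.

In the second case, choose distinct points $y_1,y_2,\dots$ with $|y_j|\ge1$ and $|u(y_j)|\ge2^jy_j^2$. Let $\nu'$ give $y_j$ probability proportional to $2^{-j}y_j^{-2}$. Then $\nu'$ has a finite second moment, and $\int|u|\,d\nu'=\infty$. Obtain $\tq^{\,1}$ from $\tq^{\,0}$ by replacing it, independently with probability $p$, by a draw from $\nu'$. This is again a demographically fair full-information policy. We fix $p>0$ so small that $\E(\tq^{\,1}-\tq^{\,0})^2\le\delta/4$.

Apply Theorem~\ref{thm:infinite} to $\tq^{\,1}$ with tolerance $\delta'$, and let $A=\{\tq\ne\tq^{\,1}\}$. Then
\[
\E(\tq-\tq^{\,1})^2\le2\,\E[\tq^{\,2};A]+2\,\E[(\tq^{\,1})^2;A].
\]
Both estimates have the same square-integrable distribution, which does not depend on $\delta'$, and $\Pr(A)\le\delta'$. The right side is therefore at most $\delta/4$ for small $\delta'$. The triangle inequality gives $\E(\tq-\tq^{\,0})^2\le\delta$.

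Finally, $-e^{-\gamma y}$ is not $O(y^2)$ and is negative, so the last sentence of Theorem~\ref{thm:infinite} applies to it.
\end{proof}

\propcells*

\begin{proof}
The proof of Theorem~\ref{thm:infinite} uses only two facts about the distribution of $(\xi,\theta_K)$: it is the same in both access groups, and $\xi$ has no atoms. Let $\zeta$ be an independent variable that is standard Cauchy with probability $\min\{\delta,1\}/2$ and zero otherwise. Adding $\zeta$ to the estimate of $P_S$ gives the full-information policy with estimate $m+V+\zeta$ when $Z=1$ and $m+V'+\zeta$ when $Z=0$.

\parbold{Case (a).} Conditionally on any cell, $\xi$ has no atoms, and these two estimates share a distribution with infinite first absolute moment. Apply Theorem~\ref{thm:infinite} separately within each cell, with tolerance $\delta/2$.

\parbold{Case (b).} Since $K\ge3$, the difference $\Delta=\theta_1-\theta_2$ is a function of $\xi$. It has no atoms, and $\operatorname{Cov}(\Delta,m)=\operatorname{Cov}(\Delta,q)=0$. Hence $m$, $\Delta$ and $V$ are independent. Apply Theorem~\ref{thm:infinite} with tolerance $\delta/2$ to the estimates $V+\zeta$ and $V'+\zeta$, with $(\Delta,V)$ in the role of $(\xi,\theta_K)$. The school can compute $V$ from any reported score. Let $\tq$ be $m$ plus the resulting estimate. Adding $m$ to both options preserves a risk neutral student's strict preference. The other summand is independent of $m$ and has the same distribution in both access groups, so $\tq$ and $Z$ are conditionally independent given $m$.
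\end{proof}

\end{document}
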